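# On a Short Proof of the Physical Realizability Theorem for Nonlinear Quantum Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Emzir, Woolley and Petersen which characterizes the physically realizable nonlinear quantum stochastic differential equations (QSDEs). The setting is their algebraic one: finitely many modes and fields, a constant scattering matrix, and coefficients in a class of power series which admits products, adjoints and termwise calculus. The proof rests on one comparison of coefficients and one use of the product rule. It also shows that such a QSDE is physically realizable if and only if its drift is self-adjoint and it formally preserves the canonical commutation relations.

## 1 Introduction

In coherent feedback control, the controller is itself a quantum system [1,2]. A design procedure usually returns the controller as a quantum stochastic differential equation (QSDE) in the sense of [3]. One must then decide whether this equation is generated by a Hamiltonian $\mathbb H$, a vector of coupling operators $\mathbb L$ and a scattering matrix $\mathbb S$. If so, the equation is called *physically realizable*.

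The paper [1] answers this question for linear QSDEs. The paper [4] treats a structured class of polynomial QSDEs, and [5] treats finite level systems. For power series in the position and momentum operators, the answer is due to Emzir, Woolley and Petersen [6]. The drift must be self-adjoint, and both the noise coefficient and a corrected drift must be *commutator-conservative*, that is, of the form $-i[\mathbf x,J]$ for some potential $J$.

To construct potentials, [6] develops a calculus of zero integrals and their projections, and proves a curl test by induction on the number of variables. Separate arguments then deal with the constants of integration and with the commutation relations. For polynomials, the curl test amounts to the classical fact that every derivation of the Weyl algebra is inner [7, Lemma 4.6.8]. The usual short proof of that fact integrates in one variable, subtracts, shows that the remainder is free of that variable, and repeats; see [8, Proposition 3.1] for one mode. A proof by deformation theory is given in [9, Theorem 5].

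In this article, we prove the theorem of [6] from two observations.

1. In a suitably scaled monomial basis, the commutators with $\mathbf x$ only shift coefficients. Each scalar equation for a potential then contains a single unknown, and the curl test says that equations with the same unknown agree. There is no elimination of variables and no homotopy formula to verify.
2. The curl of the drift correction equals the Itô correction to the commutation relations. This one identity shows that the constants of integration are irrelevant, that realizable QSDEs preserve the commutation relations, and that the converse holds when the drift is self-adjoint.

All numbers of modes and fields are handled at once, and no result of [6] is used. As in [6], the scattering matrix is constant, the series obey the rules of calculation listed in Subsection 2.1, and all statements are algebraic. Operator domains and the existence of solutions are not considered.

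The ingredients have a history. Matching Taylor coefficients is the classical method for solving differential equations formally, and the use of divided powers in the Poincaré lemma is standard; see [10]. The converse in the second observation is not stated in [6], but the idea of recovering generators from preserved algebraic relations goes back to the theory of quantum diffusions [11,12]. Versions for linear and structured polynomial QSDEs appear in [1,4], and [13] gives an analogue for Poisson brackets. Our contribution is the short proof in the generality of [6].

Section 2 fixes the setting. Section 3 proves the theorem for $\mathbb S=\mathbf I$, and Section 4 passes to any constant $\mathbb S$ by a substitution. Examples and conclusions follow in Sections 5 and 6.

### 1.1 Notation

We take $\hbar=1$ and $\mathbb N=\{0,1,2,\dots\}$. The adjoint $^*$ acts entrywise on vectors and matrices, and $\mathbf v^\dagger=(\mathbf v^*)^\top$. We write $\operatorname{Re}X=\frac12(X+X^*)$, also entrywise. A vector is called self-adjoint if its entries are. The $j$th unit vector of $\mathbb N^{2m}$ is $\epsilon_j$.

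## 2 Preliminaries

### 2.1 Power Series and Their Derivatives

Let $\mathbf x=[q_1\cdots q_m\;p_1\cdots p_m]^\top$ be self-adjoint, with

$$[x_j,x_k]=i\Sigma_{jk},\qquad \boldsymbol\Sigma=\begin{bmatrix}0&\mathbf I_m\\-\mathbf I_m&0\end{bmatrix}.$$

Put $\mathbf y=\boldsymbol\Sigma\mathbf x$, so that $y_j=p_j$ and $y_{m+j}=-q_j$ for $j\le m$. As in [6], a power series is specified by its coefficients in the monomials with positions to the left of momenta. After rescaling these monomials, it has the unique form

$$X=\sum_{\alpha\in\mathbb N^{2m}}X^{(\alpha)}e_\alpha,\qquad e_\alpha=\frac{y_{2m}^{\alpha_{2m}}}{\alpha_{2m}!}\cdots\frac{y_1^{\alpha_1}}{\alpha_1!},\qquad X^{(\alpha)}\in\mathbb C.$$

The paper [6] does not fix a notion of convergence. Some restriction is implicit there, since reordering the adjoint of $\sum_k q^kp^k$, for instance, gives a divergent constant term. We therefore let $\mathcal P$ be **any** vector space of such series, containing the polynomials, in which the following rules used in [6] are valid.

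- **(P1)** The product and adjoint of polynomials extend to make $\mathcal P$ a $*$-algebra with unit $1$, and commutators with the $x_j$ may be taken term by term.
- **(P2)** For each $j$, the space $\mathcal P$ is closed under deleting all terms which contain $y_j$, and under termwise integration $e_\alpha\mapsto e_{\alpha+\epsilon_j}$.

The operations in (P2) are the projections and zero integrals of [6]. One admissible class is the polynomials. Another consists of the polynomials in the momenta whose coefficients are arbitrary power series in the positions. In this class every reordering is a finite sum, and it contains all the examples of [6].

For $X\in\mathcal P$ and $\mathbf v\in\mathcal P^{2m}$, define

$$\delta_jX=-i[x_j,X],\qquad \boldsymbol\delta X=[\delta_1X\cdots\delta_{2m}X]^\top,\qquad (\operatorname{curl}\mathbf v)_{jk}=\delta_jv_k-\delta_kv_j.$$

**Lemma 1.** *For $X,Y\in\mathcal P$,*

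$$\delta_j(XY)=(\delta_jX)Y+X\delta_jY,\qquad \delta_j(X^*)=(\delta_jX)^*,\qquad (\delta_jX)^{(\alpha)}=X^{(\alpha+\epsilon_j)}.$$

The verification is in the Appendix. Thus $\delta_j=\partial/\partial y_j$, and both $\boldsymbol\delta$ and $\operatorname{curl}$ commute with $\operatorname{Re}$.

### 2.2 Open Quantum System Dynamics

We consider QSDEs driven by $n$ fields,

$$d\mathbf x=\mathbf f\,dt+\mathbf g\,d\mathbf A^*+\mathbf g^*d\mathbf A,\qquad \mathbf f\in\mathcal P^{2m},\quad \mathbf g\in\mathcal P^{2m\times n}.\tag{1}$$

The columns of $\mathbf g$ are denoted by $\mathbf g_a$, and its entries by $g_{ja}$.

**Definition 2** ([6]). Let $\mathbb S\in\mathbb C^{n\times n}$ be unitary. The QSDE (1) is *physically realizable* with scattering matrix $\mathbb S$ if there are $\mathbb H=\mathbb H^*\in\mathcal P$ and $\mathbb L\in\mathcal P^n$ such that

$$\mathbf g=[\mathbf x,\mathbb L^\top]\mathbb S^*,\qquad \mathbf f=-i[\mathbf x,\mathbb H]+\operatorname{Re}\,(\mathbb L^\dagger\mathbb S\mathbf g^\top)^\top.\tag{2}$$

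Here $[\mathbf x,\mathbb L^\top]$ has entries $[x_j,\mathbb L_a]$. For $\mathbb S=\mathbf I$, equations (2) read

$$\mathbf g_a=\boldsymbol\delta(i\mathbb L_a)\ \ (1\le a\le n),\qquad \mathbf f=\boldsymbol\delta\mathbb H+\operatorname{Re}\sum_a\mathbb L_a^*\mathbf g_a.\tag{3}$$

We next compute the Itô differential of the commutators. The only nonzero products of the differentials in (1) are $dA_a\,dA_a^*=dt$ [3]. Hence $dx_j\,dx_k-dx_k\,dx_j=-i\Omega_{jk}\,dt$, where

$$\Omega_{jk}=i\sum_a\left(g_{ja}^*g_{ka}-g_{ka}^*g_{ja}\right)=\Omega_{jk}^*.$$

Since $[v_j,x_k]+[x_j,v_k]=i(\operatorname{curl}\mathbf v)_{jk}$, the Itô product rule gives

$$d[\mathbf x,\mathbf x^\top]=i(\operatorname{curl}\mathbf f-\boldsymbol\Omega)\,dt+i\sum_a\left(\operatorname{curl}\mathbf g_a\,dA_a^*+(\operatorname{curl}\mathbf g_a)^*dA_a\right).$$

As in [6], we say that (1) *preserves the commutation relations* if the coefficients of this formal differential vanish:

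$$\operatorname{curl}\mathbf g_a=0\ \ (1\le a\le n),\qquad \operatorname{curl}\mathbf f=\boldsymbol\Omega.\tag{4}$$

## 3 Main Results

**Definition 3** ([6]). A vector $\mathbf v\in\mathcal P^{2m}$ is *commutator-conservative* if $\mathbf v=\boldsymbol\delta J$ for some $J\in\mathcal P$, called a *potential* of $\mathbf v$. A matrix is commutator-conservative if each of its columns is.

Equivalently, $\mathbf v$ is a gradient with respect to $\mathbf y$. We obtain a candidate potential $\Pi(\mathbf v)$ by copying coefficients. Fix an ordering of $\{1,\dots,2m\}$. Set $\Pi(\mathbf v)^{(0)}=0$ and, for $\alpha\ne0$,

$$\Pi(\mathbf v)^{(\alpha)}=v_j^{(\alpha-\epsilon_j)},\quad\text{where $j$ is the first index with }\alpha_j>0.\tag{5}$$

The terms taken from $v_j$ arise by deleting those which contain an earlier variable and then integrating in $y_j$. Hence $\Pi(\mathbf v)\in\mathcal P$ by (P2). This description also identifies $\Pi(\mathbf v)$ with the sum of projected zero integrals in [6]. For example, with one mode and the ordering $2,1$, it is $\left.\int_o v_1\,dp\right|_{\mathcal P_p}-\int_o v_2\,dq$ in the notation used there.

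**Lemma 4.** *For $\mathbf v\in\mathcal P^{2m}$, the following are equivalent:*

- *(a) $\mathbf v$ is commutator-conservative;*
- *(b) $\operatorname{curl}\mathbf v=0$;*
- *(c) $\Pi(\mathbf v)$ does not depend on the ordering.*

*In this case, the potentials of $\mathbf v$ are exactly $\Pi(\mathbf v)+C$ with $C\in\mathbb C$.*

**Proof.** By Lemma 1, the equation $\boldsymbol\delta J=\mathbf v$ says that

$$J^{(\alpha)}=v_j^{(\alpha-\epsilon_j)}\quad\text{whenever }\alpha_j>0.$$

These equations leave $J^{(0)}$ free and prescribe every other coefficient, possibly more than once. They are solvable exactly when the prescriptions agree:

$$v_k^{(\alpha-\epsilon_k)}=v_j^{(\alpha-\epsilon_j)}\quad\text{whenever }j\ne k\text{ and }\alpha_j,\alpha_k>0.\tag{6}$$

The solutions are then $\Pi(\mathbf v)+C$. Writing $\alpha=\beta+\epsilon_j+\epsilon_k$ turns (6) into $(\delta_jv_k)^{(\beta)}=(\delta_kv_j)^{(\beta)}$ for all $\beta\in\mathbb N^{2m}$, which is (b). Since any index can be placed first in (5), condition (6) is also equivalent to (c). ∎

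Given the QSDE (1) and a constant $\mathbf C\in\mathbb C^n$, put

$$Z_a=\Pi(\mathbf g_a),\qquad \mathbb L(\mathbf C)=-i(\mathbf Z+\mathbf C),\qquad \mathbf f_L(\mathbf C)=\operatorname{Re}\sum_a\mathbb L_a(\mathbf C)^*\mathbf g_a.\tag{7}$$

The first three conditions below are those of [6].

**Theorem 5.** *Let $\mathcal P$ satisfy (P1) and (P2). For the QSDE (1), the following are equivalent.*

1. *The QSDE is physically realizable with $\mathbb S=\mathbf I$.*
2. *$\mathbf f$ is self-adjoint, and $\mathbf g$ and $\mathbf f-\mathbf f_L(\mathbf C)$ are commutator-conservative for some $\mathbf C\in\mathbb C^n$.*
3. *$\mathbf f$ is self-adjoint, and $\mathbf g$ and $\mathbf f-\mathbf f_L(\mathbf C)$ are commutator-conservative for every $\mathbf C\in\mathbb C^n$.*
4. *$\mathbf f$ is self-adjoint, and the QSDE preserves the commutation relations in the sense of (4).*

*When they hold, the realizations with $\mathbb S=\mathbf I$ are exactly*

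$$\mathbb L=\mathbb L(\mathbf C),\qquad \mathbb H=\operatorname{Re}\Pi\big(\mathbf f-\mathbf f_L(\mathbf C)\big)+c,\qquad \mathbf C\in\mathbb C^n,\ c\in\mathbb R.\tag{8}$$

**Proof.** *Conditions 2, 3 and 4 are equivalent.* By Lemma 4, each of them requires $\mathbf f=\mathbf f^*$ and $\operatorname{curl}\mathbf g_a=0$ for all $a$, so we assume both. Then $\boldsymbol\delta Z_a=\mathbf g_a$. Take any $\mathbf C$ and let $\mathbb L=\mathbb L(\mathbf C)$, so that $\delta_j\mathbb L_a^*=ig_{ja}^*$. By the product rule,

$$\big(\operatorname{curl}(\mathbb L_a^*\mathbf g_a)\big)_{jk}=i\left(g_{ja}^*g_{ka}-g_{ka}^*g_{ja}\right)+\mathbb L_a^*(\operatorname{curl}\mathbf g_a)_{jk}.$$

The last term is zero. Summing over $a$ and applying $\operatorname{Re}$, we obtain

$$\operatorname{curl}\mathbf f_L(\mathbf C)=\boldsymbol\Omega.\tag{9}$$

By Lemma 4, $\mathbf f-\mathbf f_L(\mathbf C)$ is therefore commutator-conservative if and only if $\operatorname{curl}\mathbf f=\boldsymbol\Omega$. This equation does not involve $\mathbf C$, so the three conditions coincide.

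*Conditions 1 and 2 are equivalent.* By Lemma 4, the first equation in (3) holds if and only if $\mathbf g$ is commutator-conservative and $\mathbb L=\mathbb L(\mathbf C)$ for some $\mathbf C$. The second equation then becomes

$$\boldsymbol\delta\mathbb H=\mathbf v,\qquad\text{where }\mathbf v=\mathbf f-\mathbf f_L(\mathbf C).$$

Note that $\mathbf v$ is self-adjoint if and only if $\mathbf f$ is. If there is a self-adjoint solution $\mathbb H$, then $\mathbf v$ is commutator-conservative and self-adjoint. Conversely, if $\mathbf v$ has these two properties, then $\boldsymbol\delta\operatorname{Re}\Pi(\mathbf v)=\operatorname{Re}\mathbf v=\mathbf v$, so $\operatorname{Re}\Pi(\mathbf v)$ is a self-adjoint solution. By Lemma 4, the self-adjoint solutions are obtained from it by adding real constants. This also proves (8). ∎

**Remark 6.** Self-adjointness cannot be dropped from condition 4. For one mode, $\mathbf f=[\,i\;\;0\,]^\top$ and $\mathbf g=0$ satisfy (4) but are not physically realizable.

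## 4 Generalization to Constant Scattering Matrices

Theorem 5 already allows several modes and fields. To obtain the multi-mode theorem of [6] in full, it remains to restore $\mathbb S$.

**Theorem 7.** *Let $\mathcal P$ satisfy (P1) and (P2), and let $\mathbb S\in\mathbb C^{n\times n}$ be unitary. For $\mathbb L=-i\mathbb S(\mathbf Z+\mathbf C)$, we have*

$$\operatorname{Re}\,(\mathbb L^\dagger\mathbb S\mathbf g^\top)^\top=\mathbf f_L(\mathbf C).$$

*Physical realizability of (1) with scattering matrix $\mathbb S$ is equivalent to each of conditions 2, 3 and 4 of Theorem 5. When these hold, the realizations are given by these $\mathbb L$, with $\mathbb H$ as in (8).*

**Proof.** For any $\mathbb L\in\mathcal P^n$, put $\mathbb M=\mathbb S^\dagger\mathbb L$. Then $[\mathbf x,\mathbb L^\top]\mathbb S^*=[\mathbf x,\mathbb M^\top]$ and $\mathbb L^\dagger\mathbb S=\mathbb M^\dagger$. The second identity gives the displayed formula. Together, the two identities show that $(\mathbb S,\mathbb L,\mathbb H)$ satisfies (2) if and only if $(\mathbf I,\mathbb M,\mathbb H)$ does. Now apply Theorem 5. ∎

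In particular, a QSDE which is realizable with one constant scattering matrix is realizable with all of them, as noted in [6].

## 5 Examples

### 5.1 Linear QSDEs

Let $\mathbf f=\mathbf F\mathbf x$ and $\mathbf g=\mathbf G$, with $\mathbf F\in\mathbb R^{2m\times2m}$ and $\mathbf G\in\mathbb C^{2m\times n}$. Since $\delta_jx_k=\Sigma_{jk}$, condition 4 becomes

$$\mathbf F\boldsymbol\Sigma+\boldsymbol\Sigma\mathbf F^\top=i\left(\mathbf G^*\mathbf G^\top-\mathbf G\mathbf G^\dagger\right).$$

This is the condition of [1] on the state equation, in the present normalization. Formulas (5) and (7) give $\mathbb L(0)=-i\mathbf G^\top\boldsymbol\Sigma\mathbf x$.

### 5.2 Synthesis with a Nonlinear Coupling

Let $m=n=1$, and let $\mathcal P$ be the second class in Subsection 2.1. Suppose that $\mathbf g=[-1\;\;-2iq]^\top$ and $f_1=\cos q$ are prescribed. We look for all $f_2$ which make the QSDE physically realizable.

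Here $\operatorname{curl}\mathbf g=0$ and $\Omega_{12}=-4q$. Condition 4 therefore requires $f_2=f_2^*$ and $\partial f_2/\partial p=\sin q-4q$. The solutions are

$$f_2=\operatorname{Re}\big[(\sin q-4q)p\big]-V'(q),$$

where $V$ is any power series with real coefficients. No coupling operator was needed to find them.

To construct a realization, we read off $Z=-p+iq^2$ from (5). Taking $C=0$ gives $\mathbf f_L=[-q^2\;\;-(qp+pq)]^\top$, and hence

$$\mathbb L=q^2+ip,\qquad \mathbb H=\operatorname{Re}\big[(\cos q+q^2)p\big]+V(q).$$

## 6 Conclusions

The physical realizability theorem of [6] follows from the coefficient comparison (6) and the identity (9). In the same algebraic setting, the proof lists all realizations with a given constant scattering matrix. It also reduces realizability to self-adjointness of the drift together with equations (4), which involve only the given coefficients.

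## References

[1] M. R. James, H. I. Nurdin, I. R. Petersen, $H^\infty$ control of linear quantum stochastic systems, IEEE Trans. Automat. Control 53 (2008) 1787–1803.

[2] H. I. Nurdin, M. R. James, I. R. Petersen, Coherent quantum LQG control, arXiv:0711.2551.

[3] R. L. Hudson, K. R. Parthasarathy, Quantum Ito's formula and stochastic evolutions, Comm. Math. Phys. 93 (1984) 301–323.

[4] A. I. Maalouf, I. R. Petersen, On the physical realizability of a class of nonlinear quantum systems, arXiv:1207.5299.

[5] L. A. Duffaut Espinosa, Z. Miao, I. R. Petersen, V. Ugrinovskii, M. R. James, On the preservation of commutation and anticommutation relations of N-level quantum systems, arXiv:1303.3320.

[6] M. F. Emzir, M. J. Woolley, I. R. Petersen, On physical realizability of nonlinear quantum stochastic differential equations, arXiv:1612.07877.

[7] J. Dixmier, Enveloping Algebras, American Mathematical Society, 1996.

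[8] G. Benkart, S. A. Lopes, M. Ondrus, A parametric family of subalgebras of the Weyl algebra III. Derivations, arXiv:1406.1508.

[9] M. Gerstenhaber, A. Giaquinto, On the cohomology of the Weyl algebra, the quantum plane, and the $q$-Weyl algebra, arXiv:1208.0346.

[10] P. Berthelot, A. Ogus, Notes on Crystalline Cohomology, Princeton University Press, 1978.

[11] R. L. Hudson, K. R. Parthasarathy, Construction of quantum diffusions, in: Lecture Notes in Mathematics 1055, Springer, 1984.

[12] R. L. Hudson, Algebraic theory of quantum diffusions, in: Lecture Notes in Mathematics 1325, Springer, 1988.

[13] J. E. Gough, Symplectic noise and the classical analog of the Lindblad generator, arXiv:1412.7279.

## A Appendix

### A.1 Proof of Lemma 1

The product rule is the identity $[x_j,XY]=[x_j,X]Y+X[x_j,Y]$. Since $x_j^*=x_j$, we have

$$(\delta_jX)^*=i(X^*x_j-x_jX^*)=\delta_j(X^*).$$

Finally, $\delta_jy_k=\sum_l\Sigma_{kl}\Sigma_{jl}$, which is $1$ if $j=k$ and $0$ otherwise. When the product rule is applied to $e_\alpha$, only the $\alpha_j$ adjacent factors $y_j$ contribute, and each contributes the same monomial. Hence $\delta_je_\alpha=e_{\alpha-\epsilon_j}$ if $\alpha_j>0$, and $\delta_je_\alpha=0$ otherwise. Taking the commutator term by term gives $(\delta_jX)^{(\alpha)}=X^{(\alpha+\epsilon_j)}$. ∎
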